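\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[noend,ruled]{algorithm2e}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Models}{\mathcal{M}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{The cost of equal weights in resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most resampling methods for particle filters return equally weighted particles. We show that this convention changes the worst-case rate of convergence. We consider Feynman--Kac models with any number of steps, bounded potentials, backward functions of bounded ratio, and bounded relative entropy between target and proposal. The error is the mean squared error for the worst bounded test function. Over this class, the best error attainable by unbiased equal-weight resampling with $N$ particles has exact order $(N\log N)^{-2/3}$, even if the resampling times and the offspring are chosen adaptively with full knowledge of the model. If the weights are martingales, the order is $N^{-3/4}(\log N)^{-1/2}$. The chopthin algorithm of Gandy and Lau, with a sufficiently large fixed bound on the weight ratio, has error $O(1/N)$ on the same class when it thins by pivotal sampling, and $O(\log N/N)$ in its original form with the particles in random order. A polynomial gap already occurs for a finely discretised Brownian motion with a Student-$t$ drift.
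\end{abstract}

\section{Introduction}

A particle filter alternates between moving and reweighting its particles and resampling them. Multinomial, residual, stratified and systematic resampling all give the new particles one common weight \cite{DCM,GCW}. Within this convention there are two choices to make: how to draw the offspring, and when to resample. The second is usually made adaptively, by monitoring an effective sample size \cite{LC,DDJ,WLH,HR}.

Gandy and Lau \cite{GL} dropped the convention. Their chopthin algorithm only limits the ratio between the weights, by splitting heavy particles and randomly deleting light ones. Related rules appear in \cite{Gr,FC,Ko}, and the validity of a version of chopthin is established in \cite{FJLM}. In the simulations of \cite{GL}, chopthin typically lowers the mean squared error by some 10 to 15 percent. This leaves open whether unequal weights give anything that a better equal-weight method, or a better schedule, could not.

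In this article we show that they give a faster rate. We work with models that have bounded potentials, satisfy a standard stability condition and have a bounded total relative entropy. The number of steps is unrestricted, as is natural when a continuous-time problem is discretised. For the worst model and the worst bounded test function, a mean squared error of $e$ requires
\[
N\asymp \frac{e^{-3/2}}{\log(1/e)}
\]
particles with the best unbiased equal-weight strategy. Chopthin with pivotal thinning and a suitable ratio bound needs $O(1/e)$. For comparison, importance sampling needs a sample size that is typically exponential in the relative entropy \cite{CD}, whereas our bound for chopthin is linear in it.

The reason for the gap is that equal-weight resampling cannot act locally. To split one heavy particle it has to round every other weight as well. Suppose that a strategy tolerates weights of up to $K$ times the average. Ignoring logarithms, this inflates the variance by a factor $K$, and rare heavy particles can still force $N/K$ resampling steps. The rounding in these steps inflates the variance by $(N/K)^{1/2}$, however it is organised. The two factors balance at $K=N^{1/3}$.

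Resampling at \emph{every} step is known to be harmful when the steps are small. Hairer and Weare \cite{HW} exhibit this for branching with diffusive weights and give a stable modification. They also remark that, in their example, branching less often removes the problem. A bias that grows with the number of steps is proved for multinomial resampling in \cite{ZWCL}. For weights of finite variation, Chopin, Singh, Soto and Vihola \cite{CSSV} identify equal-weight schemes that have a continuous-time limit. Our lower bounds cover all unbiased offspring distributions and all adaptive schedules at once, so in general resampling less often is no remedy. We are not aware of an earlier result of this kind.

Section~\ref{sec:setting} describes the setting and states the main theorem. Section~\ref{sec:chopthin} analyses chopthin. The lower bound for equal weights is proved in Section~\ref{sec:lower}, and Section~\ref{sec:upper} gives an algorithm that attains it. Section~\ref{sec:drift} treats Brownian motion with a random drift.

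\section{The Setting and the Main Result}\label{sec:setting}

\subsection{Models and strategies}

A model consists of a Markov chain $X_0,\dots,X_T$ with law $P$ and of potentials $G_t=G_t(X_t)\geq0$, $t=1,\dots,T$. The state may contain its own history. The target $\pi$ has density proportional to $G_1\cdots G_T$ with respect to $P$. Constant factors in the potentials affect neither $\pi$ nor the estimates produced by chopthin, so we normalise them to have $\E[G_1\cdots G_t]=1$ for all $t$. The backward functions are
\[
\beta_t(x)=\E[G_{t+1}\cdots G_T\mid X_t=x],\qquad \beta_T=1 .
\]
For $\kappa\geq1$ and $H>0$, let $\Models(\kappa,H)$ be the class of all models, with any $T$, that satisfy
\begin{enumerate}[(i)]
\item $G_t\leq2$ for all $t$ \hfill (Bounded potentials)
\item $\sup\beta_t\leq\kappa\inf\beta_t$ for all $t$ \hfill (Stability)
\item $\KL(\pi\,\|\,P)\leq H$ \hfill (Bounded entropy)
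\end{enumerate}
Property (ii) is the usual consequence of strong mixing assumptions \cite{DM}. As $\E[G_1\cdots G_t\beta_t(X_t)]=1$, it implies $\sup\beta_t\geq1$ and $1/\kappa\leq\beta_t\leq\kappa$. The case $\kappa=1$ is that of martingale weights, such as discretised Girsanov weights.

The filter starts from $N$ independent draws of $X_0$, each with weight 1. Step $t$ has two \emph{stages}. In the \emph{move}, the particles make independent transitions and their weights are multiplied by $G_t$. In the \emph{resampling stage}, each particle is replaced by offspring at the same position. We call this stage \emph{unbiased} if, given the past, the expected total weight of the offspring of each particle equals its weight. We write $x_i$ and $w_i$ for the current positions and weights, and $W=\sum_iw_i$. The final estimate and its risk are
\[
\pi^N(f)=\frac1W\sum_iw_if(x_i),\qquad
\Risk=\sup_{|f|\leq1}\E\bigl[(\pi^N(f)-\pi(f))^2\bigr],
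\]
where $\pi(f)=\E_\pi f(X_T)$. If all weights vanish, the estimate is $0$.

An \emph{equal-weight strategy} decides after each move whether to resample. If it does not, the weights are carried forward. If it does, particle $i$ gets $\nu_i$ offspring, each of weight $W/N$, where
\[
\sum_i\nu_i=N,\qquad \E[\nu_i\mid\text{past}]=Nw_i/W .
\]
The decision counts as part of the past. Both the decision and the joint law of the $\nu_i$ may depend in any way on the positions, the weights, the genealogy, additional randomness and the model itself. Only the test function is unknown to the strategy.

\begin{theorem}\label{thm:main}
Fix $\kappa\geq1$ and $H>0$. As $N\to\infty$,
\[
\sup_{\Models(\kappa,H)}\ \inf_{\text{equal-weight strategies}}\Risk\ \asymp\
\begin{cases}
(N\log N)^{-2/3}&\text{if }\kappa>1,\\[2pt]
N^{-3/4}(\log N)^{-1/2}&\text{if }\kappa=1.
\end{cases}
\]
\end{theorem}

The proof is in Sections~\ref{sec:lower} and~\ref{sec:upper}. Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on fixed parameters such as $\kappa$ and $H$, but not on $N$, $T$ or the model within the class. We write $\{x\}$ for the fractional part of $x$ and $\|x\|$ for its distance to the nearest integer.

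\subsection{A martingale decomposition}

The \emph{value} of a particle at time $t$ is $y_i=w_i\beta_t(x_i)$. A move multiplies it by
\[
m_t=G_t(X_t)\beta_t(X_t)/\beta_{t-1}(X_{t-1})\leq2\kappa^2,
\]
which has conditional mean 1. For $|f|\leq1$ let $F_t(x)=\E[m_{t+1}\cdots m_T(f(X_T)-\pi(f))\mid X_t=x]$. Then $|F_t|\leq2$ and $\E[m_tF_t\mid X_{t-1}]=F_{t-1}$. Put
\[
Y=\sum_iy_i,\qquad S=\sum_iy_iF_t(x_i).
\]
Under unbiased resampling these are martingales, indexed by the stages, with means $N$ and $0$. The total value of the descendants of any set of particles is a martingale too. At the end of the run, $\pi^N(f)-\pi(f)=S/Y$ if $Y>0$. A process evaluated at a stopping time that does not occur is understood to take its final value. Let $\varphi(x)=x\log x-x+1$.

\begin{lemma}\label{lem:basic}
Consider a model in $\Models(\kappa,H)$ and unbiased resampling. Summing over all moves of all particles, with $y_i$ the value before the move, we have
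\begin{equation}\label{eq:budget}
\E\sum y_i\varphi(m_t)\leq NH,\qquad \E\sum y_im_t(F_t-F_{t-1})^2\leq N .
\end{equation}
Further, if $\sigma$ is the first stage at which $|Y-N|>N/2$, then
\begin{equation}\label{eq:stop}
\E\bigl[(\pi^N(f)-\pi(f))^2\bigr]\leq\frac{16}{N^2}\E\bigl[S_\sigma^2+(Y_\sigma-N)^2\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Unbiasedness gives $\E\sum_iy_ig(x_i)=N\E_\pi g(X_t)$ at time $t$, by induction. Since $G_1\cdots G_T=\beta_0m_1\cdots m_T$, the first sum in \eqref{eq:budget} has mean
\[
N\sum_t\E_\pi\log m_t=N\bigl(\KL(\pi\,\|\,P)-\E[\beta_0\log\beta_0]\bigr)\leq NH .
\]
The second has mean at most $N\Var_\pi f$, because $F_t(X_t)$ is a martingale under $\pi$. For \eqref{eq:stop}, the squared error is at most $4S_\sigma^2/N^2$ if $\sigma$ does not occur, and at most $4\leq16(Y_\sigma-N)^2/N^2$ if it does.
\end{proof}

We will bound the right-hand side of \eqref{eq:stop} by adding up conditional variances. The initial sample contributes $O(N)$. Every bound that we give for $S$ also holds for $Y$, on taking $F\equiv1$. Two elementary inequalities are needed:
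\begin{align}
(mF'-F)^2&\leq8(m-1)^2+2m(F'-F)^2&&\text{for }m\geq0,\ |F|,|F'|\leq2,\label{eq:el1}\\
(x-1)^2&\leq C\frac{A}{\log A}\varphi(x)&&\text{for }0\leq x\leq A,\ A\geq2.\label{eq:el2}
\end{align}
For the first, write $mF'-F$ as $(m-1)F'+(F'-F)$ if $m\geq1$ and as $(m-1)F+m(F'-F)$ otherwise. The second holds because $\varphi''$, and hence $\varphi(x)/(x-1)^2$, is decreasing.

We also use pivotal sampling \cite{DT98,GCW}. It turns $p_1,\dots,p_n\in[0,1]$ into indicators $I_i$ with means $p_i$ and non-positive covariances, whose sum is the floor or the ceiling of $\sum p_i$. Separating the positive and negative coefficients gives
\begin{equation}\label{eq:pivotal}
\Var\sum_ig_iI_i\leq2\sum_ig_i^2p_i(1-p_i).
\end{equation}

\section{The Error of Chopthin}\label{sec:chopthin}

We recall the algorithm of \cite{GL}, with ratio bound $\eta\geq4$ and $b=\eta/2$.
\begin{itemize}
\item[]\textbf{Find $a$}: Let $h_i$ equal $w_i/a$ if $w_i<a$, equal $1$ if $a\leq w_i<ba$, and equal $w_i/(ba)$ otherwise. Choose $a$ so that $\sum h_i=N$. Let $L=\{i:w_i<a\}$ and let $U$ be its complement.
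\item[]\textbf{Thin}: Use systematic sampling to delete each $i\in L$ with probability $p_i=1-h_i$. The survivors get weight $a$. The number $D$ of deletions is the floor or the ceiling of
\[
\lambda=\sum_{i\in L}p_i=\sum_{i\in U}(h_i-1).
\]
\item[]\textbf{Chop}: Let $s=\sum_{i\in U}\{h_i\}$ and $r_i=\{h_i\}(1+(D-\lambda)/s)$, with $r_i=0$ if $s=0$. Then $0\leq r_i<2$. A second systematic pass rounds the $r_i$ to integers $e_i\in\{0,1,2\}$ with the same sum and with conditional means $r_i$. Particle $i\in U$ gets $\nu_i=\lfloor h_i\rfloor+e_i$ offspring, which share the weight $\widehat w_i=w_i+a(r_i-\{h_i\})$ equally.
\end{itemize}
In \cite{GL} the systematic pass selects the survivors. This is equivalent, as the complement of a systematic sample is a systematic sample. The algorithm is unbiased and conserves both $N$ and $W$. Since $h_i\leq w_i/a$, we have $a\leq W/N$. Every new weight is at most $(\eta+1)a$.

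Systematic sampling need not satisfy \eqref{eq:pivotal}. The following lemma is a substitute.

\begin{lemma}\label{lem:sys}
Let $I_1,\dots,I_n$ be the indicators of a systematic sample with probabilities $p_i\in[0,1]$, drawn with the units in uniformly random order. If $|g_i|\leq1$ and $\lambda=\sum p_i$, then
\[
\Var\sum_ig_iI_i\leq C\lambda\log(n+1).
\]
\end{lemma}

\begin{proof}
If $\lambda\leq1$, at most one unit is selected and the variance is at most $\lambda$. Assume $\lambda>1$. For an integer $r\geq1$ let $\theta_i=2\pi rp_i$, $z_i=e^{\mathrm i\theta_i}$ and $d_i=|1-z_i|$. For a set $A$ of units let
\[
Z_r(A)=\sum_{i\in A}g_i(1-z_i)\prod_{l\text{ before }i}z_l .
\]
Parseval's identity in the uniform starting point shows that the variance is $\sum_{r\geq1}\E|Z_r|^2/(2\pi^2r^2)$, where $Z_r=Z_r(\{1,\dots,n\})$. So it suffices to prove $\E|Z_r|^2\leq C\min(n,r\lambda)$.

Generate the order from independent uniform keys. If the keys of $i$ and $j$ are at distance $u$, each other unit lies between them independently with probability $u$. Therefore
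\begin{equation}\label{eq:pairs}
\E|Z_r(A)|^2\leq\sum_{i\in A}d_i^2+2\sum_{i\neq j\in A}d_id_j|J_{ij}|,\qquad
J_{ij}=\int_0^1(1-u)\prod_{l\neq i,j}(1-u+uz_l)\,du .
\end{equation}
As $|1-u+uz_l|^2=1-u(1-u)d_l^2$, we have for every set $B$ and all $i,j$
\begin{equation}\label{eq:decay}
\int_0^1\prod_{l\in B\setminus\{i,j\}}|1-u+uz_l|\,du\leq\frac{C}{1+\sum_{l\in B}d_l^2}.
\end{equation}
With the Cauchy--Schwarz inequality this gives $\E|Z_r(A)|^2\leq C|A|$. In particular $\E|Z_r|^2\leq Cn$. The set $B=\{i:\theta_i>\pi/4\}$ has at most $8r\lambda$ elements, so $\E|Z_r(B)|^2\leq Cr\lambda$.

It remains to treat the complement $A$ of $B$. Let $\Theta=\sum_{i\in A}\theta_i\leq2\pi r\lambda$. If $\Theta\leq\pi$ then $|Z_r(A)|\leq\pi$, which is enough. Otherwise fix $i\neq j$ in $A$ and write the integrand of $J_{ij}$ as $\Gamma\Pi$, where
\[
\Gamma(u)=(1-u)\prod_{l\in B}(1-u+uz_l),\qquad \Pi(u)=\prod_{l\in A\setminus\{i,j\}}(1-u+uz_l).
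\]
The function $\chi=\Pi'/\Pi$ has imaginary part $\sum_{l\in A\setminus\{i,j\}}\sin\theta_l/|1-u+uz_l|^2\geq c\Theta$, and $|\chi'|+|\chi''|\leq C\Theta$. Moreover $|\Gamma|,|\Pi|\leq1$ and $|\Gamma'|\leq1+2|B|$. By \eqref{eq:decay} and the Cauchy--Schwarz inequality, $\int_0^1|\Gamma''|\leq C|B|$. Integrating by parts twice, using $\Pi=\Pi'/\chi$, yields
\[
|J_{ij}|\leq C/\Theta+C(1+|B|)/\Theta^2 .
\]
Now \eqref{eq:pairs} and $d_i\leq\theta_i$ give $\E|Z_r(A)|^2\leq C(\Theta+1+|B|)\leq Cr\lambda$.
\end{proof}

\begin{theorem}\label{thm:chopthin}
Let $\eta\geq11\kappa/2$ and $N\geq2$, and apply chopthin at every step of a model in $\Models(\kappa,H)$. If the thinning is done by pivotal sampling, then
\[
\Risk\leq C(1+H)/N .
\]
If it is done by systematic sampling, with the particles put in uniformly random order before each call, then $\Risk\leq C(1+H)\log N/N$. Here $C$ depends only on $\kappa$ and $\eta$.
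\end{theorem}

\begin{proof}
We first show that the deletions are paid for by the entropy $\mathcal E=\sum_iy_i\log y_i$. Consider one call. Write $\beta_i=\beta_t(x_i)$ and $\bar\beta=\sup\beta_t\geq1$, so that $\bar\beta/\kappa\leq\beta_i\leq\bar\beta$.

A particle in $L$ changes $\mathcal E$ in expectation by $\beta_iw_i\log(a/w_i)\leq\bar\beta ap_i$. A particle with $h_i=1$ is left alone. A particle with $h_i>1$ has $w_i=bah_i$ and changes $\mathcal E$ in expectation by
\[
\beta_i\E[\widehat w_i\log(\widehat w_i/w_i)]-\beta_i\E[\widehat w_i\log\nu_i].
\]
The first expectation is at most $\Var(\widehat w_i)/w_i\leq(a/b)(\{h_i\}/s)^2\Var D$, and it vanishes if $s=0$. As $\Var D\leq\lambda$, these terms sum to at most $a\lambda/b$. The second expectation is at least $\frac12ba(h_i-1)\log3$. For $h_i\geq2$ this follows from $\nu_i\geq2$. For $h_i<2$ it follows from $\log\nu_i\geq\frac12e_i\log3$ and $\E[\widehat w_ie_i]=\E[\widehat w_ir_i]\geq w_i\{h_i\}$. Since $b\geq11\kappa/4$, the call changes $\mathcal E$ in expectation by at most
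\[
\bar\beta a\lambda\Bigl(1+\frac1b-\frac{b\log3}{2\kappa}\Bigr)\leq-\frac{a\lambda}{8}.
\]
By \eqref{eq:budget}, the moves raise $\mathcal E$ by at most $NH$ in total expectation. Initially $\mathcal E\leq N\kappa\log\kappa$, and $\mathcal E\geq-N$ always. Summing over all calls,
\begin{equation}\label{eq:turnover}
\E\sum_ta_t\lambda_t\leq8N(1+H+\kappa\log\kappa).
\end{equation}

Before $\sigma$ we have $a\leq W/N\leq3\kappa/2$, and every value is at most $C$ at the start of a move. By \eqref{eq:el1}, \eqref{eq:el2} and \eqref{eq:budget}, the moves contribute at most $CN(1+H)$ to $\E S_\sigma^2$. With $g_i=\beta_iF_t(x_i)$ and deletion indicators $I_i$, a call changes $S$ by
\[
-a\sum_{i\in L}g_i(I_i-p_i)+a(D-\lambda)\sum_{i\in U}g_i\{h_i\}/s ,
\]
where the last term is absent if $s=0$. Its conditional variance is at most $Ca^2\lambda$ by \eqref{eq:pivotal}, or $Ca^2\lambda\log N$ by Lemma~\ref{lem:sys}. Now apply \eqref{eq:turnover} and \eqref{eq:stop}.
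\end{proof}

For $\kappa=1$ the theorem covers the value $\eta=3+\sqrt8$ used in \cite{GL}.

\section{The Lower Bound for Equal Weights}\label{sec:lower}

In this section and the next, $N$ is large and $K=2^\ell$ is the largest power of two with $K^3\leq N\ell$ if $\kappa>1$, and with $K^4\leq N\ell^2$ if $\kappa=1$. Put $k=K/\ell$. The rate in Theorem~\ref{thm:main} is of order $k/N$, and
\begin{equation}\label{eq:scales}
\frac{N}{K\ell}\asymp\begin{cases}k^2&\text{if }\kappa>1,\\ k^3&\text{if }\kappa=1.\end{cases}
\end{equation}

Family $j$ consists of the descendants of the $j$th initial particle. Its total weight is $W_j$ and its total value is $Y_j$. The classical device of random signs \cite{Ba} relates the risk to the families.

\begin{lemma}\label{lem:signs}
Suppose that the state contains a real label which is constant in time and has a continuous distribution under $\pi$. Then $\Risk\geq\E\sum_j(W_j/W)^2$, evaluated at the end of the run with $0/0=0$.
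\end{lemma}

\begin{proof}
Divide the range of the label into $n$ cells $B$ of probability $1/n$, and let $f$ be an independent fair sign on each cell. Averaged over the signs, the squared error is $\sum_B(\pi^N(B)-1/n)^2$. Each family lies in one cell, so this is at least $\sum_j(W_j/W)^2-2/n$. Let $n\to\infty$.
\end{proof}

\subsection{The model}\label{sec:model}

Let $\delta=\min(H/3,10^{-5})$, $q=100K/N$ and $R=\lfloor\delta/(q\ell)\rfloor$, so that $R\asymp N/(K\ell)$. The initial state consists of a uniform label and an independent fair sign $\varsigma$, which never change. It is also marked as \emph{fresh}. There are $R$ rounds. Each consists of a burst phase, a tilt step, a second burst phase and a closing step. All potentials not specified below are 1.
\begin{itemize}
\item[]\textbf{Burst phase}: This has $\ell$ steps. In the first, a fresh particle is \emph{selected} with probability $q$ and then stops being fresh. At each of the $\ell$ steps of that phase, a selected particle has potential $0$ or $2$, according to a new fair coin.
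\item[]\textbf{Tilt and closing step, $\kappa>1$}: Let $\epsilon=1/(32k)$. Every particle has potential $1+\epsilon\varsigma$ in the tilt step and $1/(1+\epsilon\varsigma)$ in the closing step.
\item[]\textbf{Tilt step, $\kappa=1$}: Let $\epsilon=\sqrt{\delta/R}\asymp k^{-3/2}$. A fresh particle has potential $1+\epsilon\xi$, with a new fair sign $\xi$. It stops being fresh when the product of these factors along its ancestral line leaves $[1/2,2]$.
\end{itemize}
The potentials are normalised and at most 2. We have $\beta_t=1$, except that for $\kappa>1$ we have $\beta_t=1/(1+\epsilon\varsigma)$ between a tilt and its closing step. So (ii) holds for large $N$. The relative entropy is at most $2Rq\ell\log2+\delta\leq H$. Hence the model lies in $\Models(\kappa,H)$.

Under $\pi$, the final state is fresh with probability at least $1-50\delta$. Indeed, selection has probability at most $2Rq\leq2\delta$. For $\kappa=1$ the product of the tilt factors has variance at most $4\delta$ under $P$. It therefore leaves $[1/2,2]$ with $P$-probability at most $16\delta$, and with $\pi$-probability at most $48\delta$.

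\subsection{Proof of the lower bound}

Fix an equal-weight strategy, and let $\varsigma_j$ be the sign of family $j$. Put
\[
Z=\sum_j\varsigma_jY_j,\qquad Q=\sum_jY_j^2+Z^2\leq2Y^2 .
\]
Then $Q$ is a submartingale. Lemma~\ref{lem:signs} and the test function $\varsigma$ give
\begin{equation}\label{eq:riskQ}
2\Risk\geq\E[Q/Y^2]\quad\text{at the end of the run.}
\end{equation}
We show that each round adds about $Nk/R$ to $Q$, whatever the strategy does.

\medskip\noindent\textbf{Step 1: the total value.}
Let $\rho$ be the first stage at which $Y>20N$. One stage multiplies $Y$ by at most 3. Start from any stopping time before $\rho$ at which $Y\leq6N$. We claim that the further change of $Y$ up to $\rho$ has conditional variance at most $N^{3/2}$.

An ancestral line has at most one burst, so all values before $\rho$ are at most $CK$. Along any line the conditional variances of the $m_t$ sum to at most $\ell+1$. Hence the moves contribute at most $CK\ell N$. Resampling conserves $W$. It changes $Y$ only if $\kappa>1$, and only between a tilt and its closing step, when $W=Y+\epsilon Z$. As $Z$ is a martingale bounded by $60N$ up to $\rho$, this contributes at most $CN^2/k^2$. Both contributions are $o(N^{3/2})$, which proves the claim.

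By Doob's inequality, $Y$ leaves $[N/2,2N]$ with probability at most $4N^{-1/2}$. Applying the claim again when $Y$ first exceeds $2N$ gives
\begin{equation}\label{eq:rho}
\Prob(\rho<\infty)\leq4/N .
\end{equation}

\medskip\noindent\textbf{Step 2: good states.}
Let $\tau\leq\rho$ be the first stage at which one of the following fails:
\[
\text{(a) } N/2\leq Y\leq2N,\qquad\text{(b) the non-fresh particles have total value at most }N/8,\qquad\text{(c) }Q\leq Nk .
\]
The quantity in (b) is a submartingale with final mean at most $50\delta N$. So the probability that (a) or (b) ever fails is at most $0.01$.

Before $\tau$, the common weight after a resampling lies in $[1/3,3]$. The weight of a fresh particle differs from the most recent common weight by a factor of at most 4, so its value lies in $[1/13,13]$. By (a) and (b), at least $N/40$ particles are fresh.

For each stage, sum the conditional variances of the $Y_j$ over the families. Let $V_r$ be the total over those stages of round $r$ that start before $\tau$. Then
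\begin{equation}\label{eq:QV}
\E Q_\tau\geq\sum_{r=1}^R\E V_r .
\end{equation}
In Steps 3 and 4 we show that, for each $r$,
\begin{equation}\label{eq:round}
\Prob(\tau=\infty,\ V_r<cNk/R)\leq0.1 .
\end{equation}

\medskip\noindent\textbf{Step 3: a burst phase without resampling.}
Suppose that a burst phase starts before $\tau$. Give each particle then present its own selection variable and $\ell$ coins, to be revealed step by step and used until the next resampling. With conditional probability at least $1-(1-2q/K)^{N/40}>0.99$, some fresh particle is selected and wins its first $\ell-1$ coins. If the strategy resamples after none of the steps of the phase, this particle has value at least $cK$ before the last step. On $\{\tau=\infty\}$ we then have $V_r\geq cK^2\asymp Nk/R$.

\medskip\noindent\textbf{Step 4: resampling in both burst phases.}
Let $s$ be the last resampling in the first phase and let $t$ be the next one. Then $t$ comes after the tilt and before the closing step. We work on $\{\tau=\infty\}$ and measure weights in units of the common weight at $s$, which lies in $[1/2,2]$. Let $n_j$ be the size of family $j$ after $s$ and let $u_j$ be its weight just before $t$. Let $u_j^0$ be the same weight with the burst potentials since $s$ replaced by 1.

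The total value of the particles selected in a given phase, and of their descendants, is a non-negative martingale with mean at most $qN$. So outside an event of probability $0.03$, this value never exceeds $100qN$ for either phase, and at most $100qN$ particles are selected in the second phase. In that case only $O(K)$ of the particles present after $s$ meet a burst potential before $t$, and their total weight before $t$ is $O(K)$. Thus $\sum_j|u_j-u_j^0|\leq CK$.

At $t$, the size of family $j$ becomes an integer with mean $Nu_j/\sum_lu_l$. These means differ from the $u_j$ by $|N-\sum_lu_l|$ in total. An integer-valued variable with mean $x$ has variance at least $\|x\|/2$, and $\beta_t$ is constant on each family. Hence
\begin{equation}\label{eq:rounding}
V_r\geq c\Bigl(\sum_j\|u_j^0\|-\Bigl|N-\sum_ju_j^0\Bigr|-CK\Bigr).
\end{equation}
Call family $j$ small if $n_j\leq16k$. By (c) we have $\sum n_j^2\leq4Nk$, so the small families contain at least $3N/4$ particles. By (b), at least $N/2$ of these are fresh.

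If $\kappa>1$, then $u_j^0=n_j(1+\epsilon\varsigma_j)$, and $\|u_j^0\|=\epsilon n_j$ for small families. By (c), $|N-\sum u_j^0|\leq2\epsilon\sqrt{Nk}$. As $K=o(N/k)$, \eqref{eq:rounding} gives $V_r\geq cN/k$.

If $\kappa=1$, then $u_j^0=n_j+\epsilon\Xi_j$, where $\Xi_j$ is the sum of the signs $\xi$ of the $n_j'$ fresh members of the family. For small families $\|u_j^0\|=\epsilon|\Xi_j|$, because $\epsilon k\to0$. Given the past before the tilt, the $\Xi_j$ are independent and $\sum_j\E\Xi_j^2\leq N$. For small families, $\E|\Xi_j|\geq(n_j'/3)^{1/2}\geq n_j'/\sqrt{48k}$. By Chebyshev's inequality,
\[
\sum_{j\text{ small}}|\Xi_j|-\Bigl|\sum_j\Xi_j\Bigr|\geq\frac{N}{30\sqrt k}
\]
outside an event of conditional probability $O(k/N)$. As $\epsilon N/\sqrt k\asymp N/k^2$ and $K=o(N/k^2)$, \eqref{eq:rounding} gives $V_r\geq cN/k^2$.

By \eqref{eq:scales}, the bound has order $Nk/R$ in both cases. Together with Step 3 this proves \eqref{eq:round}.

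\medskip\noindent\textbf{Step 5: conclusion.}
If $\Prob(\tau=\infty)\geq1/2$, then \eqref{eq:QV} and \eqref{eq:round} give $\E Q_\tau\geq cNk$. Otherwise (c) fails at $\tau$ with probability at least $0.49$, and the same bound holds. Hence $\E Q_\rho\geq cNk$. By \eqref{eq:rho} and $Q_\rho\leq2(60N)^2$, the event $\{\rho<\infty\}$ contributes only $O(N)$ to this expectation. On its complement $Y\leq20N$ at the end of the run. So \eqref{eq:riskQ} gives $\Risk\geq ck/N$, which is the lower bound in Theorem~\ref{thm:main}.\qed

\section{An Optimal Equal-Weight Algorithm}\label{sec:upper}

The lower bound is attained by imitating unequal weights. Algorithm~\ref{alg:cluster} keeps the particles in clusters of about $k$ copies, and the size of a cluster plays the role of a weight. Only the cluster sizes then have to be rounded. The value of a cluster is the total value of its particles. The collapse step uses the idea of the cube method \cite{DT04}. From the stage $\sigma$ of Lemma~\ref{lem:basic} onwards, the algorithm neither resamples nor regroups.

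\begin{algorithm}[tb]
\caption{Equal-weight resampling by clusters}\label{alg:cluster}
\DontPrintSemicolon
At time 0, put all particles in one cluster and carry out Step 3.\;
After a move, do nothing unless some cluster has value above $K$. In that case:\;
\nl\textbf{Collapse.} While possible, choose a non-zero perturbation of the positive weights that involves at most two clusters and preserves both $W$ and the value of each cluster. Follow it forwards or backwards until a weight reaches zero, with the probabilities that make the mean change zero.\;
\nl\textbf{Round.} Give particle $i$ either $\lfloor Nw_i/W\rfloor$ or $\lceil Nw_i/W\rceil$ offspring of weight $W/N$, by pivotal sampling of the fractional parts. Offspring stay in the cluster of their parent.\;
\nl\textbf{Regroup.} Split each cluster of value above $4k$ into pieces with values in $[k,2k]$. While two clusters have value below $k$, merge them.\;
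\end{algorithm}

The collapse is a martingale that preserves $W$, so this is an equal-weight strategy. Three positive weights in one cluster always admit a perturbation, and so do two positive weights in each of two clusters. Thus the collapse leaves at most one positive weight per cluster, apart from at most one \emph{exceptional} cluster with two. If $\kappa=1$, values and weights coincide and there is no exceptional cluster.

An \emph{epoch} starts at time 0 or at a resampling. It lasts until the next resampling, $\sigma$ or the end of the run, whichever comes first. At the start of an epoch all values lie in $[1/(2\kappa),2\kappa]$, so the splitting in Step 3 is possible for large $N$. Each epoch starts with at most $2N/k$ clusters, all of value at most $4k$.

The following lemma completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}
For every model in $\Models(\kappa,H)$, Algorithm~\ref{alg:cluster} has $\Risk\leq Ck/N$.
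\end{lemma}

\begin{proof}
By \eqref{eq:stop} it is enough to show that the moves, the rounding and the collapses each contribute at most $CNk$ to $\E S_\sigma^2$.

\emph{Moves.} In a given epoch, let particle $i$ have value $y_i$ at the start and $y_iM_i$ at the end. Let $F_i$ and $F_i'$ be $F_t(x_i)$ at these two times. We write $\sum^*$ for a sum over all epochs and over their particles or clusters. Optional stopping turns \eqref{eq:budget} into
\begin{equation}\label{eq:epoch}
\E\sum\nolimits^*y_i\varphi(M_i)\leq NH,\qquad\E\sum\nolimits^*y_iM_i(F_i'-F_i)^2\leq N .
\end{equation}
The trigger ensures $M_i\leq CK$, so \eqref{eq:el2} gives $\E\sum^*(M_i-1)^2\leq CNk$. Within an epoch, the martingales belonging to different particles are orthogonal. By \eqref{eq:el1}, the moves therefore contribute at most $CNk$. Likewise, if $\Delta$ denotes the change in the value of a cluster over an epoch, then
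\begin{equation}\label{eq:Delta}
\E\sum\nolimits^*\Delta^2\leq CNk .
\end{equation}
Each resampling requires a cluster with $\Delta\geq K/2$. So the number $J$ of epochs satisfies
\begin{equation}\label{eq:J}
\E J\leq1+CNk/K^2\leq CN/(K\ell).
\end{equation}

\emph{Rounding.} By \eqref{eq:pivotal}, one rounding adds at most $C\sum_i\|Nw_i/W\|$ to the variance of $S$, where the $w_i$ are the weights after the collapse. The same bound holds for the sum of the variances of the cluster values. At most $CN/k$ terms are non-zero. For $\kappa>1$ the total is thus at most $C(N/k)\E J\leq CNk$, by \eqref{eq:J} and \eqref{eq:scales}.

For $\kappa=1$ we compare each $Nw_i/W$ with the size of its cluster at the start of the epoch. If $\omega\geq1/2$ was the common weight then, we get $\sum_i\|Nw_i/W\|\leq(2/\omega)\sum|\Delta|$. So we have to bound $\E\sum^*|\Delta|$. Let $\bar M_i\leq4$ be $M_i$ stopped when it first reaches 2, and let $\bar\Delta$ be the corresponding version of $\Delta$. The first bound in \eqref{eq:epoch} also holds for $\bar M_i$, so $\E\sum^*(\bar M_i-1)^2\leq CN$. It follows that $\E\sum^*\bar\Delta^2\leq CN$ and, by optional stopping,
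\[
\E\sum\nolimits^*|M_i-\bar M_i|\leq2\E\sum\nolimits^*\bar M_i\mathbf 1\{\bar M_i\geq2\}\leq CN .
\]
The Cauchy--Schwarz inequality and $\E J\leq Ck^3$ now give
\[
\E\sum\nolimits^*|\Delta|\leq CN+\Bigl(\frac{2N}{k}\E J\cdot CN\Bigr)^{1/2}\leq CNk .
\]

\emph{Splits and merges.} Let $\Phi$ be the sum of $(v-2k)_+^2$ over the cluster values $v$. It is zero after the initial split, and collapses and merges leave it unchanged. Moves and rounding raise its expectation by at most the variances of the cluster values, which we have bounded by $CNk$ in total. Splitting a cluster of value $v>4k$ into $n\leq v/k$ pieces lowers $\Phi$ by at least $v^2/4\geq nk^2$. So the expected number of pieces ever created is at most $CN/k$. The same then holds for the number of merges.

Call a cluster \emph{pure} if all its particles have the same position at the start of the epoch. A cluster that is not pure has just been split off, has just been merged, or was exceptional in the preceding collapse. By the above and \eqref{eq:J}, the expected number of such clusters over all epochs is at most $CN/k$.

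\emph{Collapses.} Each perturbation involves at most two clusters. So a collapse adds to the variance of $S$ at most twice the sum of the variances of the contributions of the single clusters. The value $v$ of a cluster is preserved. By the Cauchy--Schwarz inequality and unbiasedness, the variance of its contribution is at most
\[
v\sum_{i\text{ in the cluster}}y_iM_i(F_i'-\bar F)^2\qquad\text{for every number }\bar F .
\]
For a pure cluster with $v\leq8k$, take $\bar F$ to be the common value of the $F_i$. By \eqref{eq:epoch}, these clusters contribute at most $8kN$ in total. For the other clusters take $\bar F=0$, which gives at most $4v^2$. If $v>8k$, this is at most $16\Delta^2$, and \eqref{eq:Delta} applies. The remaining clusters are not pure and contribute at most $256k^2$ each. Altogether the collapses contribute at most $CNk$.
\end{proof}

\section{Brownian Motion with a Random Drift}\label{sec:drift}

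The model of Section~\ref{sec:model} was built for a given $N$. We now show that a polynomial gap also occurs in a plain model in which only the time step is refined.

Let $\mu$ have a Student-$t$ distribution with $d>2$ degrees of freedom, and let $\xi_1,\dots,\xi_T$ be independent fair signs. The state is $X_t=(\mu,\xi_1,\dots,\xi_t)$ and
\[
G_t=1+\alpha\xi_t,\qquad\text{where $\alpha$ is $\mu/\sqrt T$ truncated to $[-1,1]$.}
\]
The path $T^{-1/2}\sum_{s\leq t}\xi_s$ approximates a Brownian motion on $[0,1]$, with no drift under $P$ and with drift $\mu$ under $\pi$. For every $T$ the model lies in $\Models(1,d/(d-2))$. By Theorem~\ref{thm:chopthin}, chopthin with $\eta\geq11/2$ has risk $O(1/N)$ or $O(\log N/N)$, according to the thinning rule, uniformly in $T$.

\begin{theorem}\label{thm:drift}
Fix $d>2$. If $N$ is large and $\sqrt N\leq T\leq N$, then every equal-weight strategy for this model has
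\[
\Risk\geq cN^{-3d/(3d+1)}(\log N)^{-1/3}.
\]
\end{theorem}

\begin{proof}
In this proof $R=\lfloor N^{3/(3d+1)}/\log N\rfloor$ and $k=c_1R^{1/3}$, where $c_1\leq1$ is chosen below. We have to show $\Risk\geq ck/N$, so we may assume $\Risk\leq k/N$. Values and weights coincide. As in Section~\ref{sec:lower}, we may attach to the particles present at any time the moves that they would make if there were no further resampling.

\emph{The total weight stays in $[N/2,2N]$ with probability at least $0.98$.} Only moves change $W$. Split $W-N$ into the martingale due to moves of particles with $|\mu|>\mu_0$ and the martingale due to the other moves. The total weight of the particles with $|\mu|>\mu_0$ is a non-negative martingale, and the first part is its transform by a $\{0,1\}$-valued predictable sequence. By Burkholder's inequality \cite{Bu}, the maximum modulus of such a transform exceeds $x$ with probability at most an absolute constant times the mean of the martingale, divided by $x$. So for a large constant $\mu_0$, the first part stays within $N/4$ with probability at least $0.99$.

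For the second part let $A=\sum(w_i-2)_+^2$, summed over the particles with $|\mu|\leq\mu_0$. While $W\leq2N$, resampling resets $A$ to zero. The conditional variance of a move of these particles is at most $\mu_0^2(2A+8N)/T$, and so is the expected increase of $A$. By Gronwall's inequality the second part, stopped when $W$ leaves $[N/2,2N]$, has variance $O(N)$. This proves the assertion.

\emph{The strategy has to resample often.} Divide the steps into $R$ consecutive windows with lengths between $T/(2R)$ and $2T/R$. Call a particle fast if $\mu^2\geq160R\log N$. This has probability $p\geq c(R\log N)^{-d/2}$ under $\pi$, so $k/N=o(p^2)$. As $T\geq\sqrt N$, a fast particle has $\alpha^2\geq160R\log N/T$. Since $\E(1+\alpha\xi)^{1/2}\leq1-\alpha^2/8$, the product $M$ of its potentials over a window satisfies $\E\sqrt M\leq N^{-10}$.

Hence, outside an event of probability $o(1)$, any window without resampling multiplies the total weight of the fast particles by at most $N^{-4}$. This weight is a non-negative martingale. Once it is at most $2N^{-3}$, it ends above 1 with probability $o(1)$. If it ends at or below 1 and $W\geq N/2$, the estimate of $p$ is at most $2/N\leq p/2$. That has probability at most $4\Risk/p^2=o(1)$.

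So with probability at least $0.97$, $W$ stays in $[N/2,2N]$ and every window contains a resampling. Call this event $E$. Count time 0 as a resampling, and write the gaps between consecutive resamplings as $v_1T,v_2T,\dots$. On $E$ we have $v_n\leq4/R$ and $\sum v_n\geq1/2$, and so
\begin{equation}\label{eq:gaps}
\sum_n\sqrt{v_n}\geq\sqrt R/4 .
\end{equation}

\emph{Each resampling reduces diversity.} Call a family slow if $1\leq|\mu|\leq2$. Let $p_0$ be the probability of this and put $\delta=p_0/160$. Define
\[
\Psi=\sum_{j\text{ slow}}\psi(W_j),\qquad\psi(x)=\frac{x}{x+k}.
\]
As $\psi$ is concave, $\Psi$ is a supermartingale. It starts below $N/k$. The constants in the following estimates do not depend on $c_1$.

Suppose that $\Psi\geq\delta N/k$ and $N/2\leq W\leq2N$ after a resampling at time $s$. At most $\delta N/(2k)$ families weigh more than $4k/\delta$. Call the other slow families small. Since $\psi(x)\leq\min(1,x/k)$, they weigh at least $\delta N/2$ in total. Their sizes $n_j\leq8k/\delta$ therefore satisfy $\sum\sqrt{n_j}\geq cN/\sqrt k$.

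Let $t=s+vT$ with $1/T\leq v\leq4/R$. Let $u_j$ be the weight that a small family would have at $t$ without further resampling, in units of the common weight at $s$. It is a sum of $n_j$ independent terms with mean 1, variance of order $v$ and fourth central moment $O(v^2)$. Let $\gamma\in[1/4,4]$ and let $\zeta=\gamma(u_j-u_j')$, where $u_j'$ is an independent copy. Then $\E\zeta^2\asymp n_jv$ and $\E\zeta^4\leq C(n_jv)^2$, so $\E|\zeta|\geq c\sqrt{n_jv}$. We also have $2\E\|\gamma u_j\|\geq\E\|\zeta\|\geq\E|\zeta|-2\E\zeta^2$ and $\Prob(u_j>2n_j)\leq Cv$. As $n_jv\leq Ck/R\to0$, it follows that
\[
\E\bigl[\|\gamma u_j\|\mathbf 1\{u_j\leq2n_j\}\bigr]\geq c\sqrt{n_jv}.
\]
These variables are independent and lie in $[0,1/2]$. Their means sum to at least $cN\sqrt{v/k}\geq N^{1/3}$, because $T\leq N$. Apply Chernoff's inequality, with a union bound over $s$, over $t$ and over $\gamma$ in a grid of mesh $N^{-2}$. Outside an event of probability $o(1)$,
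\begin{equation}\label{eq:chernoff}
\sum_{j\text{ small}}\|\gamma u_j\|\mathbf 1\{u_j\leq2n_j\}\geq cN\sqrt{v/k}
\end{equation}
holds for all such $s$ and $t$ and all $\gamma\in[1/4,4]$. The passage from the grid to all $\gamma$ changes the sum by at most $2/N$.

Now let $t$ be the next resampling, and suppose that $W\in[N/2,2N]$ at that time. The new size of family $j$ is an integer with mean $\gamma u_j$, where $\gamma\in[1/4,4]$ is the ratio of the total weights at $s$ and $t$. The expectation of a concave function of this size is at most the linear interpolation between the two neighbouring integers. On $[0,Ck]$ we have $\psi''\leq-c/k^2$. By \eqref{eq:chernoff}, the conditional expected decrease of $\Psi$ is therefore at least $cN\sqrt v\,k^{-5/2}$.

\emph{Conclusion.} Suppose that $E$ and \eqref{eq:chernoff} hold and that $\Psi$ never falls below $\delta N/k$. By \eqref{eq:gaps}, the conditional expected decreases of $\Psi$ then add up to at least $cN\sqrt R\,k^{-5/2}=cc_1^{-3/2}N/k$. The expectation of their sum is at most $N/k$. So for small $c_1$ this situation has probability at most $0.1$.

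Hence $\Psi$ falls below $\delta N/k$ with probability at least $0.85$. Being a supermartingale, it ends below $10\delta N/k$ with probability at least $0.75$. In that case the slow families with $W_j\leq k$ weigh at most $20\delta N=p_0N/8$. On the other hand $\Risk\to0$, so with probability at least $0.97$ we finally have $W\leq2N$ and a total slow weight of at least $p_0N/4$. Thus $\sum_j(W_j/W)^2\geq p_0k/(32N)$ with probability at least $1/2$. Lemma~\ref{lem:signs}, with label $\mu$, completes the proof.
\end{proof}

\section{Discussion}

\subsection{Why does a good schedule not suffice?}

The model of Section~\ref{sec:model} has two ingredients. The following examples show that each one alone can be handled with equal weights. They call for opposite schedules, and an equal-weight strategy has to use one schedule for all particles.

\begin{example}
Remove the burst phases. The total importance weight of a path is then bounded by a constant, and never resampling has risk $O(1/N)$.
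\end{example}

\begin{example}
Remove the tilt and closing steps, and resample after every move by pivotal sampling. Up to $\sigma$, the variance of each stage is at most a constant times the number of particles in a burst, or its conditional mean. The expected total of these numbers is $O(Rq\ell N)=O(N)$, so the risk is again $O(1/N)$.
\end{example}

\subsection{What do the lower bounds not cover?}

The number of steps has to grow with $N$. For one fixed model with fixed $T$ the weights are bounded, and even importance sampling has risk $O(1/N)$, with a constant that depends on $T$.

The risk is a supremum over bounded test functions. For a smooth test function, a method that sorts the particles by position \cite{GCW} may do better. If a strategy looks only at weights and ancestry, then two fixed test functions suffice in Section~\ref{sec:lower}: the sign $\varsigma$, and the sign of the label minus $1/2$.

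Finally, the bounds concern resampling that is unbiased given the entire past and that equalises the whole population. Partial resampling as in \cite{WLH} produces unequal weights. The ticket scheme of \cite{HW} has a random population size and is not unbiased given the tickets. Neither is an equal-weight strategy in our sense.

\section{Summary}

For models with bounded potentials, stable backward functions and bounded relative entropy, we have determined the best worst-case risk of unbiased equal-weight resampling up to constant factors. It is polynomially worse than the Monte Carlo rate $1/N$, whatever the schedule. Chopthin with a large enough ratio bound attains that rate with pivotal thinning, and loses at most a logarithm with systematic thinning in random order.

Two questions remain. We have not treated systematic thinning without the random reordering. Also, for $\kappa>1$ Algorithm~\ref{alg:cluster} uses the backward functions, which are rarely available. Equal-weight strategies that see only weights and ancestry may have a still slower rate.

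\end{document}
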